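\documentclass[11pt]{article}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PD}{\mathrm{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{The price of successive refinement in one-shot quantum state splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
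\maketitle

\begin{abstract}
Alice holds registers $M_1,\dots,M_k$ of a known pure state and must transfer them to Bob, using free entanglement and one-way communication. She wants Bob to be able to recover $M_1\dots M_j$ from a prefix of her message that is about as short as an optimal message for $M_1\dots M_j$ alone, for every $j$. For many independent copies, the chain rule for mutual information makes this possible. We show that it can be impossible for a single copy. For $k\geq 2$ and error $\eps\leq 1/30$ in purified distance, the worst-case loss relative to the max mutual information is a \emph{multiplicative} factor $\Theta(\sqrt{k}/\eps)$. The lower bound survives any additive allowance that is independent of the state. The upper bound holds for all states and does not depend on their dimension. When the registers are independent, or classical, the loss is only an additive $\log(\sqrt k/\eps)+1$.
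\end{abstract}

\section{Introduction}

A source is \emph{successively refinable} if it can be described in stages so that the description is optimal wherever it is interrupted \cite{EC91}. Results of this kind usually rest on a chain rule, which says that the costs of the stages add up to the cost of the whole.

The quantum task that concerns us is \emph{state splitting}. Alice holds the registers $AM$ of a pure state $\ket{\psi}^{RAM}$, the reference $R$ is inaccessible, and $M$ must be moved to Bob. With free entanglement and many copies, the optimal rate is $\frac12 I(R:M)$ qubits. Suppose now that $M=M_1\dots M_k$, and write $M_{\leq j}=M_1\dots M_j$. Devetak and Yard \cite{DY08} showed that once Bob has $M_{<j}$, the register $M_j$ can be added at rate $\frac12 I(R:M_j\,|\,M_{<j})$, and observed that such steps compose without loss. Indeed,
\[
\sum_{i\leq j}\tfrac12 I(R:M_i\,|\,M_{<i})=\tfrac12 I(R:M_{\leq j}).
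\]
So every state is successively refinable in the many-copy limit.

For a single copy, the cost of state splitting is $\frac12 I_{\max}^{\eps}(R:M)$, up to the choice of smoothing and additive logarithmic terms \cite{BCR11,ADJ17}. Chakraborty and Kapshikar \cite{CK23} used this to derive a chain rule for the smooth max mutual information. They send $M_1$ by state splitting, add $M_2$ by the protocol of \cite{AJW18}, and compare the total with the converse bound for sending $M_1M_2$ together. The comparison gives an inequality, and leaves open where its slack comes from. The second step may simply be wasteful. Alternatively, the obligation to deliver $M_1$ first may carry a cost of its own. We therefore ask:
\begin{center}
\emph{Is there a single message whose first $\approx\frac12 I_{\max}(R:M_{\leq j})$ qubits deliver $M_{\leq j}$, for every $j$?\\ If not, how much longer must the prefixes be?}
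\end{center}

We know of no earlier work on this question. The closest results concern one-shot state redistribution, which is the task of adding a single register. Its known protocols \cite{BCT16,DHO16,AJW18,ABJNT21} have costs given by differences of one-shot entropic quantities, and these need not telescope. The multipartite state splitting of Cheng, Gao and Berta \cite{CGB23} has a separate receiver for each register, whereas we have one receiver whose share grows.

\subsection{Our Contribution}

Let $q_{\leq j}$ be the number of qubits that Bob reads before he can recover $M_{\leq j}$. Protocols are one-way and entanglement-assisted, and errors are measured in purified distance. After the last stage the whole pure state must be restored, as in ordinary state splitting (see Definition~\ref{def:protocol}).

\begin{theorem}[Informal]\label{thm:lowerintro}
For $k\geq2$ and $0<\eps\leq 1/30$, there are states for which every protocol with error $\eps$ has a stage $j$ with
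\[
q_{\leq j}>\frac{\sqrt k}{50\,\eps}\,I_{\max}(R:M_{\leq j}).
\]
This stays true if any function of $k$ and $\eps$ is added to the right-hand side.
\end{theorem}

\begin{theorem}[Informal]\label{thm:upperintro}
For all $k$ and $0<\eps<1$, every state has a protocol with error $\eps$ such that, for all $j$,
\[
q_{\leq j}=O\Big(\frac{\sqrt k}{\eps}\Big)\cdot\big(I^{\delta}_{\max}(R:M_{\leq j})+1\big),\qquad \delta=\frac{\eps^2}{16k}.
\]
\end{theorem}

Since $I_{\max}^\delta\leq I_{\max}$, the two theorems determine the worst-case factor up to an absolute constant, for all $k\geq2$ and $\eps\leq1/30$.

\begin{remark}
For $k=2$ and small $\eps$, Theorem~\ref{thm:lowerintro} shows that no improvement of the second step in \cite{CK23} can make the two-step strategy optimal. A nearly optimal first message can force a total cost that is $\Omega(1/\eps)$ times the cost of sending both registers together. For fixed $\eps\leq 1/30$, the factor grows without bound in $k$.
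\end{remark}

\begin{remark}
The effect is quantum. If the registers $M_j$ are classical, then $q_{\leq j}\leq\frac12I_{\max}(R:M_{\leq j})+\log(\sqrt k/\eps)+1$ is achievable for all $j$ at once. The same holds if they are independent, as in the $\mathsf{IM}$-states of \cite{CK23}. See Proposition~\ref{prop:warmup}.
\end{remark}

\begin{remark}
Anshu, Garg, Harrow and Yao \cite{AGHY18} showed that a redistribution step can cost a power of $1/\eps$ times the conditional mutual information. Their benchmark is an asymptotic rate. Ours is the unsmoothed max mutual information, which bounds the actual one-shot cost of each prefix from above.

In the other direction, a single-step bound of order $1/\eps^2$ times the conditional mutual information is quoted in \cite{AJW18} from \cite{Tou15}, while \cite{ABJNT21} asks whether the cost of its improved protocol can be bounded in terms of that quantity. We do not use such a bound. Applying it $k$ times with error $\eps/k$ would lose a factor $k^2/\eps^2$.
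\end{remark}

\subsection*{Organisation of the paper}
Section~\ref{sec:prelim} fixes the model and collects standard facts. Section~\ref{sec:overview} explains the ideas informally and then proves the result for independent or classical registers. Theorems~\ref{thm:lowerintro} and~\ref{thm:upperintro} are restated formally and proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Two auxiliary lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}
All registers are finite-dimensional, logarithms are to base $2$, and $\pi$ denotes a maximally mixed state. Superscripts indicate marginals. The fidelity is $\mathrm F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$ and the purified distance is $\PD=\sqrt{1-\mathrm F^2}$.

\begin{definition}[Max Mutual Information]
For a state $\rho^{RM}$, let
\[
I_{\max}(R:M)_\rho=\min\{\lambda:\rho^{RM}\leq2^\lambda\rho^R\otimes\rho^M\}.
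\]
Let $I^\delta_{\max}(R:M)_\rho$ be the infimum of $I_{\max}(R:M)_{\rho'}$ over states $\rho'$ with $\norm{\rho'-\rho}_1\leq\delta$.
\end{definition}
Both quantities are nonnegative and do not increase when part of $M$ is traced out. The smoothing in \cite{CK23} also allows subnormalised $\rho'$. Normalising such an operator does not increase $I_{\max}$ and at most doubles $\delta$.

\begin{definition}[Successive Splitting Protocol]\label{def:protocol}
Let $\ket\psi^{RAM}$ be a pure state with $M=M_1\dots M_k$. Alice and Bob share a pure state $\ket\xi^{E_AE}$ of their choice, with $E$ held by Bob. Alice applies an isometry $AME_A\to A'Q_1\dots Q_k$, which produces a pure state $\ket\chi$, and sends $Q_1,\dots,Q_k$ in order. Write
\[
B_j=EQ_1\dots Q_j,\qquad q_{\leq j}=\log|Q_1\dots Q_j|.
\]
The protocol has \emph{error $\eps$} if the following hold.
\begin{enumerate}
\item[(P1)] For each $j$ there is a channel $\mathcal D_j:B_j\to M_{\leq j}$ with $\PD\big(\mathcal D_j(\chi^{RB_j}),\psi^{RM_{\leq j}}\big)\leq\eps$.
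\item[(P2)] There are isometries $A'\to AF_A$ and $B_k\to MF$ that take $\chi$ to within purified distance $\eps$ of $\psi\otimes\zeta$, for some pure state $\zeta^{F_AF}$.
\end{enumerate}
\end{definition}
Condition (P2) says that the complete message performs ordinary state splitting. Since communication is one-way, nothing is lost by letting Alice perform all her operations at the start. The model includes the strategy of \cite{CK23}, and it also allows an early message to carry information about later registers.

\subsection{Facts}
\begin{fact}[Distances \cite{Tom16}]\label{fact:dist}
The purified distance is a metric that does not increase under channels, and
$\frac12\norm{\rho-\sigma}_1\leq \PD(\rho,\sigma)\leq\sqrt{\norm{\rho-\sigma}_1}$.
If the support of $\rho$ lies in that of $\sigma$, then $\mathrm F(\rho,\sigma)^{-2}\leq\Tr[\rho\sigma^{-1/2}\rho\sigma^{-1/2}]$.
\end{fact}
The last inequality compares the sandwiched R\'enyi divergences of orders $1/2$ and $2$.

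\begin{fact}[Uhlmann's Theorem \cite{Uhl76}]\label{fact:uhl}
For pure states $\alpha^{XY}$ and $\beta^{XY'}$ with $|Y|\leq|Y'|$, there is an isometry $U:Y\to Y'$ with $\bra\beta U\ket\alpha=\mathrm F(\alpha^X,\beta^X)$.
\end{fact}

\begin{fact}[Continuity \cite{Win16}]\label{fact:afw}
If $\frac12\norm{\rho^{XY}-\sigma^{XY}}_1\leq t\leq1$, then $|H(X|Y)_\rho-H(X|Y)_\sigma|\leq2t\log|X|+2$.
\end{fact}

\begin{fact}[Embezzling \cite{vDH03}]\label{fact:emb}
For all $d$ and $t>0$ there is a bipartite pure state $\ket\mu$ with the following property. For every unit vector $\ket\theta\in\mathbb C^d\otimes\mathbb C^d$, local unitaries take $\ket\mu\ket\theta$ to a vector within distance $t$ of $\ket\mu\ket{00}$.
\end{fact}

We also use, without further mention, that every isometry can be undone by a channel.

\section{Overview of Techniques}\label{sec:overview}

\subsection{The Main Idea}
The state behind the lower bound is a superposition of branches $(x,b)$, where $x\in\{1,\dots,K\}$ and $b$ is a bit. The bit decides whether a block of $L$ qubits in $M_2$ is entangled with $M_1$ or with a part $r$ of the reference. After sending $M_1$, Alice can know $x$ but not $b$. At the end, Bob can know only $x-b$. This pattern of knowledge is familiar from Rubinstein's electronic mail game \cite{Rub89}.

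Suppose, informally, that the protocol is exact and its first message is short. In branch $(x,b)$ the second message must satisfy
\[
H(Q_2|B_1)-H(Q_2|rB_1)=I(r:Q_2|B_1)\approx 2bL.
\]
The first entropy depends only on $x-b$, and the second turns out to depend only on $x$. Hence $H(Q_2|B_1)$ falls by about $2L$ whenever $x-b$ rises by one. It lies between $\pm\log|Q_2|$, so $Q_2$ needs about $KL$ qubits. Sending both registers together takes about $L$.

An error $\eps$ lets the parties leak a little information about $b$, which reduces the factor to about $1/\eps$. With many stages, all the leaks are charged to the same error budget. We detect them together by correlating the hidden bits with Bob's conditional entropy operators. This statistic is modelled on the scores used in fingerprinting codes and tracing attacks \cite{Tar08,DSSUV15}.

\subsection{Issues with General States}
A redistribution protocol that uses a fixed number of ebits pays for the fluctuations of the conditional entropy of $M_j$ given $M_{<j}$. These can be far larger than $I=I_{\max}(R:M_{\leq j})$. An embezzling state can absorb them, as suggested in \cite{BCT16} and exploited in \cite{ABJNT21}. To do so in general we have to measure the conditional entropy, and this disturbs the state of $RM_{<j}$.

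We show that a measurement of precision $w$ causes a disturbance of only $O((I+1)^2/w^2)$ in trace norm, after which $O(I+w)$ qubits suffice. We then build the protocol backwards on Bob's side. Trace-norm errors add over the stages, and Uhlmann's theorem is used only once. This allows $w$ to be of order $(I+1)\sqrt k/\eps$.

\subsection{A Warm-up: Independent or Classical Registers}
The following is the convex-split argument of \cite{ADJ17}, applied to a superposition codebook.

\begin{proposition}\label{prop:warmup}
Let $0<\eps<1$. Suppose that $\psi^M=\psi^{M_1}\otimes\dots\otimes\psi^{M_k}$, or that $\psi^{RM}=\sum_m p(m)\,\psi_m^R\otimes\ketbra{m_1,\dots,m_k}$. Then there is a successive splitting protocol with error $\eps$ and
\[
q_{\leq j}=\Big\lceil\tfrac12I_{\max}(R:M_{\leq j})+\log(\sqrt k/\eps)\Big\rceil\quad\text{for all }j.
\]
\end{proposition}
\begin{proof}
Write $I_j=I_{\max}(R:M_{\leq j})$, $N_0=1$ and $N_j=4^{q_{\leq j}}$. Take the tree in which each node at depth $j-1$ has $N_j/N_{j-1}$ children. Give Bob a copy of the register $M_j$ at each node of depth $j$. In the independent case, each copy is in the state $\psi^{M_j}$. In the classical case, each is drawn from $p$ conditioned on the values of its ancestors. Call the joint state $\omega$, and let Alice hold its purification.

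For a leaf $u$, let $\tau_u$ be the extension of $\omega$ to $R$ in which $R$ and the path to $u$ are in the state $\psi^{RM}$, with the other nodes generated as before. Put $\Omega=\psi^R\otimes\omega$. If the paths to $u$ and $v$ agree exactly up to depth $j$, then tracing out all nodes that they do not share gives
\[
\Tr[\tau_u\Omega^{-1/2}\tau_v\Omega^{-1/2}]=\Tr\Big[\big(\psi^{RM_{\leq j}}(\psi^R\otimes\psi^{M_{\leq j}})^{-1/2}\big)^2\Big]\leq2^{I_j},
\]
where $I_0=0$. So $\bar\tau=\E_u\tau_u$ satisfies $\mathrm F(\bar\tau,\Omega)^{-2}\leq1+\sum_{j\geq1}2^{I_j}/N_j\leq1+\eps^2$ by Fact~\ref{fact:dist}, and $\PD(\bar\tau,\Omega)<\eps$.

By Fact~\ref{fact:uhl}, Alice can prepare $N_k^{-1/2}\sum_u\ket u\ket{\tau_u}$ with error less than $\eps$, where $\ket{\tau_u}$ purifies $\tau_u$. She sends the path to $u$ by superdense coding, one edge per stage. After $j$ stages Bob can locate $M_{\leq j}$, which gives (P1).

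In the independent case, the unused nodes are in tensor product with $\psi$, which gives (P2). In the classical case, they and their purifications form a bipartite pure state that depends only on $u$ and $m$. Both parties know $m$, since the states of $A$ for different $m$ have orthogonal supports. Controlled on $(u,m)$, they erase this state using Fact~\ref{fact:emb}, with arbitrarily small additional error.
\end{proof}

\section{Proof of Theorem \ref{thm:lowerintro}}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $k\geq2$, $0<\eps\leq1/30$ and $D\geq0$, and put $\Gamma=\sqrt k/(50\eps)$. There is a pure state $\ket\psi^{RAM_1\dots M_k}$ for which no successive splitting protocol with error $\eps$ satisfies
\begin{equation}\label{eq:assume}
q_{\leq j}\leq\Gamma\, I_{\max}(R:M_{\leq j})_\psi+D\qquad\text{for all }j.
\end{equation}
\end{theorem}

We need to control the fluctuations of entropies as well as their means. For a unit vector $\ket\phi$ and a subsystem $X$, define the vector
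\[
h_X(\phi)=-(\log\phi^X)\ket\phi,
\]
with the logarithm taken on the support. Then $\langle\phi,h_X(\phi)\rangle=H(X)_\phi$, and $h_X(W\phi)=Wh_X(\phi)$ for every unitary $W$ on $X$. The following is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:surprisal}
\textup{(a)} For disjoint subsystems $X$ and $Y$, $\norm{h_{XY}(\phi)-h_X(\phi)}\leq\log|Y|+3$.

\noindent\textup{(b)} If $\mu$ is a full-rank state on $X$ with $\phi^X\leq2^a\mu$, then $\norm{h_X(\phi)+(\log\mu)\ket\phi}\leq a+3$.
\end{lemma}

\subsection{Ladder States}
Fix positive integers $K$ and $L$. A \emph{slot} is a register $\mathbb C^{2^L}\oplus\mathbb C\ket\bot$, and it is \emph{empty} in the state $\ket\bot$. Let $A=A_1\dots A_K$ and $S=S_1\dots S_K$ consist of slots, and let $r$ be one more slot. Let $C=C_1\dots C_K$, where each $C_n$ has $L$ qubits.

For $x\in\{1,\dots,K\}$ and $b\in\{0,1\}$, let $\ket{\psi_{x,b}}^{rASC}$ be the state in which $C_n$ shares $L$ ebits with
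\[
S_n\ \text{ if } n\leq x-b,\qquad\quad r\ \text{ if } n=x\text{ and }b=1,\qquad\quad A_n\ \text{ if }n>x,
\]
and all other slots are empty. The \emph{$(K,L)$-ladder} is
\[
\ket\psi=\frac1{\sqrt{2K}}\sum_{x,b}\ket{x,b}^Z\ket{\psi_{x,b}}^{rASC},\qquad\text{with reference }R=Zr.
\]

\begin{lemma}\label{lem:ladder}
The ladder has the following properties.
\begin{enumerate}
\item[\textup{(a)}] The marginal $\psi_{x,b}^{SC}$ depends only on $x-b$.
\item[\textup{(b)}] Swapping $r$ with $S_x$ exchanges $\ket{\psi_{x,0}}$ and $\ket{\psi_{x,1}}$.
\item[\textup{(c)}] $I_{\max}(R:S)\leq2\log(2K)$ and $I_{\max}(R:SC)\leq2L+2\log(2K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are immediate. The pattern of empty slots in $AS$ determines $(x,b)$, so
\[
\sum_{x,b}\ketbra{x,b}\otimes\psi_{x,b}^r=2K\,\psi^R .
\]
By Cauchy--Schwarz, $\psi\leq\sum_{x,b}\ketbra{x,b}\otimes\psi_{x,b}$. In each branch,
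\[
\psi_{x,b}^{rS}=\psi_{x,b}^r\otimes\psi_{x,b}^S,\qquad \psi_{x,b}^{rSC}\leq4^L\,\psi_{x,b}^r\otimes\psi_{x,b}^{SC},\qquad \psi_{x,b}^{SC}\leq2K\,\psi^{SC}.
\]
Combining these relations gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Put $m=k-1$ and $K=\lceil2m/\eps^2\rceil$, and let $\Lambda$ be a large integer. For $i=2,\dots,k$, take a $(K,L_i)$-ladder with $L_i=\Lambda^i$, on registers $Z_i,r_i,A^{(i)},S^{(i)},C^{(i)}$. Let $\psi$ be their tensor product, with
\[
M_1=S^{(2)}\dots S^{(k)},\qquad M_i=C^{(i)}\quad(2\leq i\leq k).
\]
From now on $R$, $A$ and $Z$ collect the corresponding registers of all the ladders, and $x=(x_i)$ and $b=(b_i)$ are strings. Expectations are over uniform $x$ and $b$, and sums over $i$ run from $2$ to $k$.

Suppose that for every $\Lambda$ some protocol with error $\eps$ satisfies \eqref{eq:assume}. We let $\Lambda\to\infty$ with $k,\eps,D$ fixed. All $o(\cdot)$ terms refer to this limit and are uniform in $x$ and $b$. By Lemma~\ref{lem:ladder}(c), for $i\geq 2$,
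\begin{equation}\label{eq:budget}
q_{\leq i-1}=o(L_i),\qquad\log|Q_i|\leq(2\Gamma+o(1))L_i .
\end{equation}

\paragraph{Step 1: Making the first stage exact.}
Dilate $\mathcal D_1$ to an isometry $B_1\to M_1G$, with $G$ large, and apply it to $\chi$. Bob can undo this, so we keep the name $\chi$ and now write $B_i=M_1GQ_2\dots Q_i$. By (P1) and Fact~\ref{fact:uhl}, there is an isometry $U:AM_2\dots M_k\to A'GQ_2\dots Q_k$ such that
\[
\ket\phi=U\ket\psi=(2K)^{-m/2}\sum_{x,b}\ket{x,b}^Z\ket{\phi_{x,b}}\qquad\text{satisfies}\qquad\PD(\phi,\chi)\leq\eps.
\]
The isometry $U$ does not touch $RM_1$. So Lemma~\ref{lem:ladder}(b) gives:
\begin{equation}\label{eq:swap}
\text{flipping $b_i$ changes $\ket{\phi_{x,b}}$ by a unitary that acts only on $r_iM_1$.}
\end{equation}

\paragraph{Step 2: Bob learns little about $b$.}
By (P2), there is a channel $\mathcal N:M\to B_k$ with $\PD(\phi^{RB_k},\mathcal N(\psi^{RM}))\leq2\eps$. It appends $\zeta^F$, undoes Bob's final isometry, and applies the dilation of Step 1. By Lemma~\ref{lem:ladder}(a), $\psi_{x,b}^M$ depends only on $x-b$. For fixed $b$, the distributions of $x-b$ and $x$ are at $\ell_1$ distance at most $2m/K\leq\eps^2$. Define
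\[
\gamma=\mathcal N\big(\E_x\psi^M_{x,0}\big),\qquad\sigma_{\mathrm{real}}=\E_{x,b}\,\ketbra b\otimes\phi_{x,b}^{B_k},\qquad\sigma_{\mathrm{ideal}}=\E_b\,\ketbra b\otimes\gamma.
\]
Measuring $Z$, keeping only $b$ from the reference, and using Fact~\ref{fact:dist}, we get
\begin{equation}\label{eq:close}
\PD(\sigma_{\mathrm{real}},\sigma_{\mathrm{ideal}})\leq3\eps.
\end{equation}

\paragraph{Step 3: The statistic.}
Let $\mu=\frac13(\phi^{B_k}+\gamma+\pi)$ and $s_i=2b_i-1$. Define the Hermitian operators
\[
Y_i=\frac{\log\mu^{B_{i-1}}-\log\mu^{B_i}}{L_i},\qquad T=\sum_b\ketbra b\otimes\sum_i s_iY_i .
\]
The $Y_i$ need not commute. Since $\gamma\leq3\mu$, Lemma~\ref{lem:surprisal} applied to a purification of $\gamma$, together with \eqref{eq:budget}, gives $\Tr[\gamma Y_i^2]\leq4\Gamma^2+o(1)$. The signs are independent of $B_k$ in $\sigma_{\mathrm{ideal}}$, so
\begin{equation}\label{eq:ideal}
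\Tr[\sigma_{\mathrm{ideal}}T]=0,\qquad\Tr[\sigma_{\mathrm{ideal}}T^2]^{1/2}\leq2\Gamma\sqrt m+o(1).
\end{equation}

\paragraph{Step 4: Its second moment in the real state.}
Write $r_{\leq i}=r_2\dots r_i$. In branch $(x,b)$, define the vectors
\[
v_i=\frac{h_{B_i}(\phi_{x,b})-h_{B_{i-1}}(\phi_{x,b})}{L_i},\qquad u_i=\frac{h_{r_{\leq i}B_i}(\phi_{x,b})-h_{r_{\leq i}B_{i-1}}(\phi_{x,b})}{L_i}.
\]
We have $\phi_{x,b}^{B_k}\leq3(2K)^m\mu$ and $\log|r_{\leq i}|=(1+o(1))L_i$. So Lemma~\ref{lem:surprisal} and \eqref{eq:budget} give
\begin{equation}\label{eq:vectors}
\norm{Y_i\ket{\phi_{x,b}}-v_i}=o(1),\qquad\norm{v_i-u_i}\leq2+o(1),\qquad\norm{u_i}\leq2\Gamma+o(1).
\end{equation}
If $i'\geq i$, then both subsystems in the definition of $u_{i'}$ contain $r_iM_1$. By \eqref{eq:swap}, flipping $b_i$ multiplies $\ket{\phi_{x,b}}$ and all these $u_{i'}$ by the same unitary. Their inner products therefore do not depend on $b_i$, and
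\begin{equation}\label{eq:orth}
\E\,s_i\langle\phi_{x,b},u_i\rangle=0,\qquad\E\,s_is_{i'}\langle u_i,u_{i'}\rangle=0\quad(i<i').
\end{equation}
Hence $\E\norm{\sum_is_iu_i}^2=\sum_i\E\norm{u_i}^2$. By \eqref{eq:vectors} and the triangle inequality,
\begin{equation}\label{eq:second}
\Tr[\sigma_{\mathrm{real}}T^2]^{1/2}=\Big(\E\,\Big\|\sum_is_iY_i\ket{\phi_{x,b}}\Big\|^2\Big)^{1/2}\leq2\Gamma\sqrt m+2m+o(1).
\end{equation}

\paragraph{Step 5: Its mean in the real state.}
By \eqref{eq:vectors} and \eqref{eq:orth}, $\Tr[\sigma_{\mathrm{real}}T]=\sum_i\E\,s_i\langle\phi_{x,b},v_i-u_i\rangle+o(1)$. In the state $\phi_{x,b}$,
\[
L_i\langle\phi_{x,b},v_i-u_i\rangle=I(r_{\leq i}:B_i)-I(r_{\leq i}:B_{i-1})=I(r_i:B_i)-I(r_i:B_{i-1})+o(L_i),
\]
because $r_2\dots r_{i-1}$ has only $o(L_i)$ qubits. When $b_i=0$ the slot $r_i$ is empty and the last two mutual informations vanish. So the sign $s_i$ can be replaced by $1$, and
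\[
\Tr[\sigma_{\mathrm{real}}T]=\sum_i\frac{I(r_i:B_i|Z)_\phi-I(r_i:B_{i-1}|Z)_\phi}{L_i}+o(1).
\]
Here and below, conditioning on $Z$ means that $Z$ is measured first.

The states $\psi$, $\chi$ and $\phi$ agree on $R$. Fact~\ref{fact:afw} therefore bounds the changes in these mutual informations. We have $I(r_i:M_{\leq i}|Z)_\psi=L_i$, and Bob's $i$-th decoder takes $\phi^{RB_i}$ to within $2\eps$ of $\psi^{RM_{\leq i}}$. By data processing,
\[
I(r_i:B_i|Z)_\phi\geq(1-4\eps)L_i-o(L_i).
\]
Bob's share of the entanglement is independent of $R$, so $I(r_i:B_{i-1}|Z)_\chi\leq I(R:B_{i-1})_\chi\leq2q_{\leq i-1}=o(L_i)$. Thus $I(r_i:B_{i-1}|Z)_\phi\leq2\eps L_i+o(L_i)$, and
\begin{equation}\label{eq:mean}
\Tr[\sigma_{\mathrm{real}}T]\geq(1-6\eps)m-o(1).
\end{equation}

\paragraph{Step 6: Comparing the two states.}
By \eqref{eq:close} and Fact~\ref{fact:uhl}, the real and ideal states have purifications $\alpha$ and $\beta$ with $\norm{\alpha-\beta}^2=2-2\mathrm F\leq2(3\eps)^2$. For any two vectors,
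\[
|\langle\alpha,T\alpha\rangle-\langle\beta,T\beta\rangle|\leq\norm{\alpha-\beta}\big(\norm{T\alpha}+\norm{T\beta}\big).
\]
Substitute \eqref{eq:ideal}, \eqref{eq:second} and \eqref{eq:mean}, and let $\Lambda\to\infty$. This gives
\[
(1-6\eps)m\leq3\sqrt2\,\eps\,(4\Gamma\sqrt m+2m),\qquad\text{and hence}\qquad(1-15\eps)\sqrt m\leq17\eps\Gamma=0.34\sqrt k.
\]
But $\eps\leq1/30$ and $m\geq k/2$, so $(1-15\eps)\sqrt m\geq\sqrt{k/8}>0.35\sqrt k$. This contradiction proves the theorem.\qed

\section{A Protocol for General Quantum States}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that the following holds. Let $\ket\psi^{RAM_1\dots M_k}$ be a pure state, $0<\eps<1$ and $\delta=\eps^2/(16k)$. Then $\psi$ has a successive splitting protocol with error $\eps$ and
\[
q_{\leq j}\leq c_0\frac{\sqrt k}{\eps}\big(I^\delta_{\max}(R:M_{\leq j})_\psi+1\big)\qquad\text{for all }j.
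\]
\end{theorem}

The main ingredient is one stage of Bob's decoder, run backwards. It removes a register $C$ from his side while discarding few qubits. Letters that were local to Section~\ref{sec:lower} are reused from here on.

\begin{lemma}\label{lem:step}
Let $\rho^{RBC}$ be a state with $I_{\max}(R:BC)_\rho\leq I$, and let $0<\eta<1$. There are states $\omega^F$ and $\kappa^E$ and an isometry $V:BCF\to BEQ$ such that
\[
\norm{\Tr_Q\big[V(\rho\otimes\omega)V^\dagger\big]-\rho^{RB}\otimes\kappa}_1\leq\eta,\qquad\log|Q|=O\big((I+1)/\sqrt\eta\big),
\]
where the implied constant is absolute.
\end{lemma}

\subsection{Removing One Register}
We reduce Lemma~\ref{lem:step} to the next statement. It is a form of the standard decoupling bound for state redistribution \cite{BCT16,DHO16}, and Appendix~\ref{app:lemmas} proves the version we need.

\begin{lemma}\label{lem:compress}
Let $\varphi^{RXT}$ be a state and $\Pi$ a projector on $XT$ with $\Pi\varphi\Pi=\varphi$. Suppose that
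\[
\Tr_T\Pi\leq2^{a_1}\I^X,\qquad\varphi\leq2^{a_2}\lambda^{RX}\otimes\I^T,
\]
where $\lambda$ is a full-rank state and $a_1+a_2\geq0$. For $0<t<1$, there are registers $F_1,E_1,Q$ and an isometry $V_1:\operatorname{ran}\Pi\otimes F_1\to XE_1Q$ with
\[
\norm{\Tr_Q\big[V_1(\varphi\otimes\pi^{F_1})V_1^\dagger\big]-\varphi^{RX}\otimes\pi^{E_1}}_1\leq t,\qquad\log|Q|\leq\frac{a_1+a_2}2+2\log\frac3t+2.
\]
\end{lemma}

Let $\rho$ be as in Lemma~\ref{lem:step}. Put $\tau=\frac12(\rho^R+\pi)$, $\sigma=\frac12(\rho^{BC}+\pi)$ and $J=I+4$. The operators
\[
\sH=\lceil-\log\sigma\rceil+\I\ \text{ on }BC,\qquad\sG=\lceil-\log\sigma^B\rceil\ \text{ on }B
\]
have integer eigenvalues. They satisfy $\sigma/4\leq2^{-\sH}\leq\sigma/2$ and $\sigma^B/2\leq2^{-\sG}\leq\sigma^B$, so
\begin{equation}\label{eq:HG}
\rho\leq2^J\tau\otimes2^{-\sH},\qquad\Tr_C2^{-\sH}\leq2^{-\sG},\qquad\Tr2^{-\sG}\leq1.
\end{equation}
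A rough measurement of the conditional entropy will turn $\rho^{RB}$ into an average of the states
\[
\rho_\theta=e^{i\theta\sG}\,\Tr_C\big[e^{-i\theta\sH}\rho\, e^{i\theta\sH}\big]\,e^{-i\theta\sG}
\]
over small $\theta$. The norms of $\sH$ and $\sG$ can be huge, but $J$ alone controls how fast $\rho_\theta$ moves.

\begin{claim}\label{claim:slow}
For all real $\theta$, $\ \norm{\frac12(\rho_\theta+\rho_{-\theta})-\rho^{RB}}_1\leq17J^2\theta^2$.
\end{claim}
\begin{proof}
Let $S=\tau\otimes2^{-\sH}$ and $S_0=\tau\otimes2^{-\sG}$. The function
\[
\Phi(z)=S_0^{-z}\,\Tr_C[S^z\rho S^{-z}]\,S_0^{z}
\]
is entire and bounded on vertical strips, and $\Phi(-\bar z)=\Phi(z)^\dagger$. The powers of $\tau$ cancel, so $\Phi(i\theta/\ln2)=\rho_\theta$. In particular $\norm{\Phi}_1=1$ on the imaginary axis.

Let $z=\frac12+it$. Then $S^z\rho S^{-z}=SO$, where $O=S^{it-1/2}\rho S^{-it-1/2}$ has operator norm at most $2^J$ by \eqref{eq:HG}. For any unitary $U$ on $RB$,
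\[
\Big|\Tr\big[US_0^{-1/2}\Tr_C[SO]S_0^{1/2}\big]\Big|\leq\norm{S_0^{1/2}US_0^{-1/2}S^{1/2}}_2\,\norm{S^{1/2}O}_2\leq2^J.
\]
Indeed, $\Tr_CS\leq S_0$ shows that the square of the first factor is at most $\Tr S_0\leq1$, and also that $\Tr S\leq1$. Hence $\norm{\Phi(\frac12+it)}_1\leq2^J$.

The three-lines theorem now gives $\norm{\Phi(z)}_1\leq2^{2J|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\leq\frac12$. Cauchy's estimate on discs of radius $1/(2J)$ gives $\norm{\Phi''}_1\leq16J^2$ on the imaginary axis. So the second derivative of $\rho_\theta$ has trace norm at most $16J^2/\ln^22\leq34J^2$, and Taylor's theorem proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\textbf{The measurement.} Let $w=\lceil26J/\sqrt\eta\rceil$. We use the cosine window
\[
f(n)=w^{-1/2}\cos\frac{\pi n}{2w}\quad(|n|\leq w),\qquad f(n)=0\quad(|n|>w),
\]
which also underlies the square-root law for foams \cite{KORW08}. It satisfies $\sum_nf(n)^2=1$ and $\sum_n(f(n+1)-f(n))^2\leq\pi^2/(2w^2)$. Write $\hat g(\theta)=\sum_ng(n)e^{-in\theta}$. Then $d\nu=|\hat f(\theta)|^2d\theta/2\pi$ is a symmetric probability measure on $[-\pi,\pi]$, and
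\begin{equation}\label{eq:window}
\int\theta^2\,d\nu\leq\frac{\pi^2}4\int|e^{i\theta}-1|^2\,d\nu\leq\frac{13}{w^2}.
\end{equation}

For an operator $X:BC\to B$ and a finitely supported $g:\mathbb Z\to\mathbb R$, define
\[
X(\theta)=e^{i\theta\sG}Xe^{-i\theta\sH}=\sum_ne^{-in\theta}X[n],\qquad(g*X)_y=\sum_ng(y-n)X[n],\qquad\widetilde X=2^{\sG/2}X2^{-\sH/2}.
\]
Note that $\widetilde X[n]=2^{-n/2}X[n]$. By Parseval's identity, for every operator $O$,
\begin{equation}\label{eq:parseval}
\sum_y(g*X)_y\,O\,(g*X)_y^\dagger=\int_{-\pi}^{\pi}|\hat g(\theta)|^2\,X(\theta)\,O\,X(\theta)^\dagger\,\frac{d\theta}{2\pi},
\end{equation}
and likewise with the adjoints on the left.

Let $X_c=\I^B\otimes\bra c$, where $\ket c$ runs over an orthonormal basis of $C$, and put $N_{c,y}=(f*X_c)_y$. By \eqref{eq:parseval}, $\sum_{c,y}N_{c,y}^\dagger N_{c,y}=\I$ and $\sum_{c,y}N_{c,y}\rho N_{c,y}^\dagger=\int\rho_\theta\,d\nu$. So Claim~\ref{claim:slow} and \eqref{eq:window} give
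\begin{equation}\label{eq:gentle}
\Big\|\sum_{c,y}N_{c,y}\,\rho\, N_{c,y}^\dagger-\rho^{RB}\Big\|_1\leq\frac{221J^2}{w^2}\leq\frac\eta3.
\end{equation}
Next let $f_\pm(n)=2^{\pm n/2}f(n)$, so that $\sum_nf_\pm(n)^2\leq2^w$. Directly from the definitions,
\[
2^{-y/2}N_{c,y}=(f_-*\widetilde X_c)_y,\qquad2^{y/2}\widetilde N_{c,y}=(f_+*X_c)_y.
\]
We have $\sum_c\widetilde X_c\widetilde X_c^\dagger\leq\I$ by \eqref{eq:HG}, and $\sum_cX_c^\dagger X_c=\I$. Therefore \eqref{eq:parseval} gives
\begin{equation}\label{eq:weighted}
\sum_{c,y}2^{-y}N_{c,y}N_{c,y}^\dagger\leq2^w\I,\qquad\sum_{c,y}2^{y}\widetilde N_{c,y}^\dagger\widetilde N_{c,y}\leq2^w\I.
\end{equation}

\medskip\noindent\textbf{Absorbing the outcome.} We compensate for the outcome $y$ with qubits taken from one half of an embezzling state. This state plays the role of the battery in thermodynamic implementations of covariant channels \cite{FBB21}. Choose an integer $Y\geq1$ such that $N_{c,y}=0$ for $|y|>Y$, and an integer $\ell\geq12Y/\eta$. Let
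\[
E_0=\bigoplus_{h=1}^{2Y+\ell}\mathbb C^{2^h},\qquad\Omega=\frac1\ell\sum_{h=1}^{2Y+\ell}2^{-h}\Pi_h,
\]
where $\Pi_h$ projects onto the $h$-th summand, which we call level $h$. Then $\Tr\Omega\leq2$. Let $F_0$ be the sum of the levels $h>2Y$. The restriction $\omega_0$ of $\Omega$ to $F_0$ is a state.

For $|y|\leq Y$, let $T_y$ consist of $Y-y$ qubits. Let $U_y:F_0\to E_0T_y$ be the isometry that splits $Y-y$ qubits off level $h$ and leaves the rest in level $h-Y+y$. Then
\begin{equation}\label{eq:battery}
\norm{\Tr_{T_y}[U_y\omega_0U_y^\dagger]-\omega_0}_1\leq\frac{4Y}\ell\leq\frac\eta3,\qquad\Tr_{T_y}[U_yU_y^\dagger]\leq2^{Y-y}\I,\qquad\Omega^{-1/2}U_y\,\omega_0^{1/2}=2^{(y-Y)/2}U_y.
\end{equation}
Put $T=(\bigoplus_yT_y)\otimes C$, and define
\[
W=\sum_{c,y}N_{c,y}\otimes U_y\otimes\ket c:\ BCF_0\to BE_0T,\qquad\varphi=W(\rho\otimes\omega_0)W^\dagger.
\]
Different terms of $W$ occupy orthogonal subspaces of $T$. So $W$ is an isometry, and cross terms vanish when $T$ is traced out. By \eqref{eq:gentle}, \eqref{eq:weighted} and \eqref{eq:battery},
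\[
\norm{\varphi^{RBE_0}-\rho^{RB}\otimes\omega_0}_1\leq\frac{2\eta}3,\qquad\Tr_T[WW^\dagger]\leq2^{Y+w}\I,
\]
and, in operator norm,
\[
\norm{(2^{-\sG}\otimes\Omega)^{-1/2}\,W\,(2^{-\sH}\otimes\omega_0)^{1/2}}^2=\Big\|\sum_{c,y}2^{y-Y}\widetilde N_{c,y}^\dagger\widetilde N_{c,y}\Big\|\leq2^{w-Y}.
\]
Together with \eqref{eq:HG}, the last bound gives $\varphi\leq2^{J+w-Y}\,\tau\otimes2^{-\sG}\otimes\Omega\otimes\I^T$.

\medskip\noindent\textbf{Compression.} The operator $\tau\otimes2^{-\sG}\otimes\Omega$ has full rank and trace at most $2$. So Lemma~\ref{lem:compress} applies with $X=BE_0$, $\Pi=WW^\dagger$, $t=\eta/3$ and
\[
a_1=Y+w,\qquad a_2=J+w-Y+1.
\]
Take $V=V_1W$, $\omega=\omega_0\otimes\pi^{F_1}$ and $\kappa=\omega_0\otimes\pi^{E_1}$. The total error is at most $\eta$. The dimension-dependent quantity $Y$ cancels from $a_1+a_2$, and
\[
\log|Q|\leq w+\frac{J+1}2+2\log\frac9\eta+2=O\Big(\frac{I+1}{\sqrt\eta}\Big).\qedhere
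\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Put $J_j=I_{\max}^\delta(R:M_{\leq j})+1$, so that $1\leq J_1\leq\dots\leq J_k$. For each $j$, choose a state within $\delta$ of $\psi^{RM_{\leq j}}$ whose max mutual information is at most $J_j$. Apply Lemma~\ref{lem:step} to it with $B=M_{<j}$, $C=M_j$ and $\eta=\eps^2/(8k)$. This gives states $\omega_j^{F_j}$, $\kappa_j^{E_j}$ and isometries $V_j:M_{\leq j}F_j\to M_{<j}E_jQ_j$ with
\begin{equation}\label{eq:stage}
\norm{\Tr_{Q_j}\big[V_j(\psi^{RM_{\leq j}}\otimes\omega_j)V_j^\dagger\big]-\psi^{RM_{<j}}\otimes\kappa_j}_1\leq\eta+2\delta=\frac{\eps^2}{4k},\qquad\log|Q_j|\leq c_1\frac{\sqrt k}\eps J_j,
\end{equation}
where $c_1$ is an absolute constant.

\paragraph{The protocol.} Let $\ket\zeta^{F_AF}$ purify $\bigotimes_j\omega_j$, with $F_A$ large. Let the shared entanglement $\ket\xi^{E_AE}$ purify $\bigotimes_j\kappa_j$. For $0\leq j\leq k$, define
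\[
\ket{\chi_j}=V_{j+1}\cdots V_k\ket\psi\ket\zeta .
\]
By \eqref{eq:stage} and downward induction on $j$, the marginal of $\chi_j$ on $RM_{\leq j}F_{\leq j}E_{>j}$ is within $(k-j)\eps^2/(4k)$ in trace norm of
\[
\psi^{RM_{\leq j}}\otimes\bigotimes_{i\leq j}\omega_i\otimes\bigotimes_{i>j}\kappa_i .
\]
It is therefore within $\eps/2$ in purified distance. For $j=0$ this says that $\PD(\chi_0^{RE},\psi^R\otimes\xi^E)\leq\eps/2$. By Fact~\ref{fact:uhl}, Alice has an isometry $AME_A\to AF_AQ_1\dots Q_k$ that turns $\ket\psi\ket\xi$ into a state $\chi$ with $\PD(\chi,\chi_0)\leq\eps/2$. This is her encoder.

After $j$ stages, Bob holds the whole output $E_{\leq j}Q_{\leq j}$ of the isometry $V_1\cdots V_j$, and he undoes it. This takes $\chi_0$ to $\chi_j$, so (P1) holds with error $\eps/2+\eps/2$. For (P2), extend the inverse of $V_1\cdots V_k$ to an isometry by enlarging $F$. It takes $\chi_0$ to $\psi\otimes\zeta$.

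\paragraph{Grouping the registers.} So far we have bounded individual messages. To bound the prefixes, first merge the registers $M_j$ that share a value of $\lfloor\log J_j\rfloor$. These form at most $k$ consecutive groups. Run the construction on the groups, with the same $\eta$ and $\delta$. Send the message for a group at the group's first stage, and send nothing at its other stages. A decoder discards any registers it obtains ahead of time. The group with value $n$ costs at most $c_1(\sqrt k/\eps)2^{n+1}$ qubits, so
\[
q_{\leq j}\leq c_1\frac{\sqrt k}\eps\sum_{n=0}^{\lfloor\log J_j\rfloor}2^{n+1}\leq4c_1\frac{\sqrt k}\eps J_j .
\]
This proves the theorem with $c_0=4c_1$.\qed

\appendix
\section{Useful Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:surprisal}]
This is a variance bound of the kind proved in \cite{DF19}, and we use the distribution of \cite{NS09}. Let $\rho=\sum_u\lambda_u\ketbra{e_u}$ be a state, and let $\sigma=\sum_v\mu_v\ketbra{f_v}\geq0$ satisfy $\rho\leq2^a\sigma$ and $\Tr\sigma\leq2^a$, where $a\geq0$. Let $\Xi$ take the value $\log(\lambda_u/\mu_v)$ with probability $\lambda_u|\langle e_u,f_v\rangle|^2$. Then
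\[
\E\,\Xi^2=\Tr[\rho(\log\rho-\log\sigma)^2],\qquad\E\,2^{\Xi}=\Tr[\rho^2\sigma^{-1}]\leq2^a,\qquad\E\,2^{-\Xi}\leq\Tr\sigma\leq2^a.
\]
Markov's inequality gives $\Pr[|\Xi|>a+t]\leq2^{1-t}$. So the positive part of $|\Xi|-a$ has second moment at most $\int_0^\infty2t\,2^{1-t}dt=4/\ln^22<9$. Hence every purification $\ket\phi$ of $\rho$ satisfies
\[
\norm{(\log\rho-\log\sigma)\ket\phi}=(\E\,\Xi^2)^{1/2}\leq a+3 .
\]
For (b), take $\rho=\phi^X$ and $\sigma=\mu$. For (a), take $\rho=\phi^{XY}$, $\sigma=\phi^X\otimes\I^Y$ and $a=\log|Y|$. The inequality $\rho\leq|Y|\sigma$ holds because $\sigma/|Y|$ is the average of the conjugates of $\rho$ by the $|Y|^2$ Weyl operators on $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Choose dimensions that are powers of two, with
\[
\log|E_1|-\log|F_1|=\Big\lceil\frac{a_1-a_2}2\Big\rceil,\qquad\log|Q|=\Big\lceil\frac{a_1+a_2}2+2\log\frac3t\Big\rceil+1.
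\]
Then
\[
\alpha=\frac{2^{a_1}|F_1|}{|E_1||Q|}\leq\frac{t^2}9,\qquad\beta=\frac{2^{a_2}|E_1|}{|F_1||Q|}\leq\frac{t^2}9.
\]
Put $\bar\varphi=\varphi\otimes\pi^{F_1}$ and $\bar\Pi=\Pi\otimes\I^{F_1}$. Let $Z:TF_1\to E_1Q$ have independent centred complex Gaussian entries of variance $1/(|E_1||Q|)$, so that $\E Z^\dagger Z=\I$. For an operator $O$ on $TF_1$ and any other registers, write
\[
\Delta(O)=\Tr_Q[ZOZ^\dagger]-\Tr_{TF_1}[O]\otimes\pi^{E_1}.
\]
Wick's formula gives
\begin{equation}\label{eq:wick}
\E[Z^\dagger Z\,O\,Z^\dagger Z]=O+\frac{\Tr_{TF_1}[O]\otimes\I}{|E_1||Q|},\qquad\E\norm{\Delta(O)}_2^2=\frac{\norm O_2^2}{|Q|}.
\end{equation}

\emph{$Z$ is close to an isometry.} Let $N=(\bar\Pi Z^\dagger Z\bar\Pi)^{1/2}$. The rank of $\bar\Pi$ is at most $2^{a_1}|X||F_1|\leq|X||E_1||Q|$. So there is a polar decomposition $Z\bar\Pi=V_1N$ in which $V_1$ is an isometry on $\operatorname{ran}\bar\Pi$. By \eqref{eq:wick},
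\[
\E(N-\bar\Pi)^2\leq\E(N^2-\bar\Pi)^2\leq\alpha\bar\Pi,
\]
and hence $\E\|(Z-V_1)\bar\varphi^{1/2}\|_2^2\leq\alpha$. Since $\E\|Z\bar\varphi^{1/2}\|_2^2=1$, Cauchy--Schwarz gives
\[
\E\norm{Z\bar\varphi Z^\dagger-V_1\bar\varphi V_1^\dagger}_1\leq2\sqrt\alpha.
\]

\emph{$Z$ decouples.} The operator $O=\lambda^{-1/4}\bar\varphi\lambda^{-1/4}$ has $\norm O_2^2\leq2^{a_2}/|F_1|$. By H\"older's inequality, $\norm{\Delta(\bar\varphi)}_1\leq\sqrt{|E_1|}\norm{\Delta(O)}_2$. So \eqref{eq:wick} gives $\E\norm{\Delta(\bar\varphi)}_1\leq\sqrt\beta$.

The expected error of $V_1$ is therefore at most $2\sqrt\alpha+\sqrt\beta\leq t$, and some $Z$ achieves this bound.
\end{proof}

\end{document}
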